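\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\title{A computable entanglement measure that is\\ additive, faithful and monogamous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Eb}{E_{\square}}
\newcommand{\Ed}{E_{\mathrm{dist}}^{\mathrm{PPT}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\step}[1]{\vspace{4mm}\noindent\textbf{#1}}

\begin{document}
\maketitle

\begin{abstract}
Squashed entanglement is additive, faithful, monogamous and asymptotically continuous. However, no algorithm is known to evaluate it, and Ahmed and Smith have shown that its conditioning system obeys no cardinality bound. We construct an entanglement measure on finite dimensional bipartite states that has all four properties and can be computed to any prescribed accuracy. It is convex, does not increase under LOCC, and lies between the PPT distillable entanglement and the squashed entanglement. It is built from a R\'enyi version of the conditional mutual information, whose auxiliary systems again obey no cardinality bound. The key step is a reflection that turns this unbounded optimization into the free energy of a square lattice model. We claim no bound on the running time. The new measure differs from squashed entanglement, whose own computability remains open.
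\end{abstract}

\section{Preliminaries}
For a pure state $\psi$ on $ABEF$, the conditional mutual information (CMI) of $A$ and $B$ given $E$ can be written as
\begin{align}\label{eq:cmi}
 I(A:B\mid E)=S(A|E)+S(A|F)
 =-\frac{d}{ds}\Big|_{s=0}\bra{\psi}\psi_{AF}^{s}\psi_F^{-s}\,\psi_E^{-s}\psi_{AE}^{s}\ket{\psi},
\end{align}
with powers taken on the supports. The \textit{squashed entanglement} $\Esq(\rho_{AB})$ is half the infimum of \eqref{eq:cmi} over all purifications of $\rho_{AB}$~\cite{CW}. It is additive~\cite{CW}, monogamous~\cite{KW}, asymptotically continuous~\cite{AF} and faithful~\cite{BCY,LW}. To our knowledge it has been the only entanglement measure with all of these properties; see also~\cite{FF}.

The price is that nobody knows how to compute it. A bound on the dimension of $E$ would give an algorithm~\cite{BG}, but Ahmed and Smith~\cite{AS} proved that there is none, even for a dephased Bell pair. Auxiliary systems cannot in general be compressed even approximately~\cite{WCDHW}, and the semidefinite lower bounds of~\cite{FF} are not known to converge to $\Esq$. Measures that can be computed lack one of the properties above. The entanglement of formation and the relative entropy of entanglement are not additive~\cite{Hastings,VoW}, the logarithmic negativity~\cite{VW} is not faithful, and the reverse relative entropy of entanglement~\cite{EAP} is infinite on entangled pure states. Since the quantum capacity has turned out to be uncomputable~\cite{uncomp}, one may suspect that these properties are incompatible with computability. We show that they are compatible.

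All systems are finite dimensional and all logarithms are natural. We write $|A|$ for the dimension of $A$, and $d=\min\{|A|,|B|\}$. The operator norm is $\|\cdot\|$, and $W^\Gamma$ is the partial transpose of $W$ on $A$.

Our starting point is to freeze the exponent in \eqref{eq:cmi} at $s=1/4$. For full rank states $\omega_{AE}$ and $\omega'_{AF}$, put
\begin{align}
 \Delta_{A|E}=\omega_E^{-1/4}\omega_{AE}^{1/4},\qquad
 \Delta_{A|F}=(\omega'_F)^{-1/4}(\omega'_{AF})^{1/4}.
\end{align}
For an arbitrary operator $W$ on $AB$, define
\begin{align}\label{eq:kappa}
 \kappa(W)=\kappa_{A:B}(W)=\sup_{E,F,\omega,\omega'}\big\|\Delta_{A|F}^\dagger\,W_{AB}\,\Delta_{A|E}\big\|.
\end{align}
The operator on the right acts on $ABEF$. The states $\omega$ and $\omega'$ are unrelated, and $E$ and $F$ have any finite dimension. We write $\kappa^{(D)}$ for the supremum restricted to $|E|,|F|\le D$.

Taking $E,F$ trivial and letting $\omega,\omega'$ tend to pure states shows that $\kappa^{(1)}(W)$ bounds every matrix element of $W$ between product unit vectors. The Schmidt decomposition then gives
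\begin{align}\label{eq:crude}
 \|W\|\le d\,\kappa^{(1)}(W)\le d\,\kappa(W).
\end{align}

Products of this type appear in R\'enyi versions of the CMI~\cite{BSW} and, with exponent $1/2$ and $W=\id$, in the operator form of weak monotonicity~\cite{LKH}. They inherit the chain rule.

\begin{lemma}\label{lem:chain}
If $W_1$ acts on $A_1B$ and $W_2$ acts on $A_2B$, then $\kappa_{A_1A_2:B}(W_2W_1)\le\kappa(W_2)\kappa(W_1)$.
\end{lemma}
\begin{proof}
Using the marginals of $\omega$ and $\omega'$, we have $\Delta_{A_1A_2|E}=\Delta_{A_2|E}\Delta_{A_1|A_2E}$ and $\Delta_{A_1A_2|F}=\Delta_{A_1|F}\Delta_{A_2|A_1F}$. Operators on disjoint systems commute, so
\begin{align}\label{eq:factor}
 \Delta_{A_1A_2|F}^\dagger W_2W_1\Delta_{A_1A_2|E}
 =\big(\Delta_{A_2|A_1F}^\dagger W_2\Delta_{A_2|E}\big)\big(\Delta_{A_1|F}^\dagger W_1\Delta_{A_1|A_2E}\big).
\end{align}
Each factor has the form in \eqref{eq:kappa}.
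\end{proof}

The next lemma is the reason for the exponent $1/4$. Write $W$ in blocks acting on $B$, and define its \textit{mirror image} $W^\sharp=(W^\Gamma)^\dagger$:
\begin{align}
 W=\sum_{a,a'}\ketbra{a'}{a}\otimes W_{a'a},\qquad
 W^\sharp=\sum_{a,a'}\ketbra{a'}{a}\otimes (W_{a'a})^\dagger .
\end{align}
Let a single $B$ meet $2m$ copies of $A$, alternately through $W$ and $W^\sharp$:
\begin{align}
 T_m(W)=W^\sharp_{A_{2m}B}\,W_{A_{2m-1}B}\cdots W^\sharp_{A_2B}\,W_{A_1B}.
\end{align}
This is one row of a square lattice tensor network in which neighbouring tensors are mirror images. The lemma says that $\kappa$ is the partition function per vertex of that network. It is in the spirit of Baxter's variational principle~\cite{Baxter} and of reflection positivity~\cite{FILS}, and the normalization \eqref{eq:fixed} below is that of Pisier's operator Hilbert space~\cite{Pisier}.

\begin{lemma}\label{lem:reflect}
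For every $W$ and every $m\ge1$,
\begin{align}\label{eq:reflect}
 |B|^{-1}\|T_m(W)\|\le\kappa(W)^{2m}\le\|T_m(W)\|.
\end{align}
Moreover $\kappa(W^\sharp)=\kappa(W)$, and $\kappa^{(D)}(W)\ge|B|^{-1/m}\kappa(W)$ whenever $D\ge|A|^{2m}$.
\end{lemma}
\begin{proof}
We may assume $W\ne0$. The numbers $\|T_m(W)\|$ are submultiplicative in $m$, so
\begin{align}
 \lambda:=\lim_{m\to\infty}\|T_m(W)\|^{1/2m}=\inf_m\|T_m(W)\|^{1/2m}.
\end{align}
We first show that $\kappa(W)\le\lambda$. Fix $\omega,\omega'$ and define
\begin{align}
 x_a=(\bra{a}\otimes\id_E)\Delta_{A|E}:AE\to E,\qquad
 y_a=(\bra{a}\otimes\id_F)\Delta_{A|F}:AF\to F.
\end{align}
Direct substitution gives
\begin{align}\label{eq:fixed}
 \sum_a x_a\,\omega_{AE}^{1/2}\,x_a^\dagger=\omega_E^{1/2},\qquad
 \sum_a x_a^\dagger\,\omega_E^{1/2}\,x_a=\omega_{AE}^{1/2},
\end{align}
and likewise for $y_a$ and $\omega'$. Regard $G=\Delta_{A|F}^\dagger W\Delta_{A|E}$ as a map from $B\otimes AE\otimes F$ to $B\otimes E\otimes AF$. Then
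\begin{align}
 G=\sum_{a,a'}W_{a'a}\otimes x_a\otimes y_{a'}^\dagger,\qquad
 G^\dagger=\sum_{a,a'}(W_{a'a})^\dagger\otimes x_a^\dagger\otimes y_{a'}.
\end{align}
Multiplying out, $(G^\dagger G)^m=Y\,T_m(W)\,X$, where
\begin{align}
 X&=\sum_{a_1,\dots,a_{2m}}\ket{a_1\cdots a_{2m}}\otimes x_{a_{2m}}^\dagger x_{a_{2m-1}}\cdots x_{a_2}^\dagger x_{a_1},\\
 Y&=\sum_{a_1,\dots,a_{2m}}\bra{a_1\cdots a_{2m}}\otimes y_{a_{2m}}y_{a_{2m-1}}^\dagger\cdots y_{a_2}y_{a_1}^\dagger .
\end{align}
Applying the two identities \eqref{eq:fixed} alternately, we find
\begin{align}
 X^\dagger\big(\id\otimes\omega_{AE}^{1/2}\big)X=\omega_{AE}^{1/2},\qquad
 Y\big(\id\otimes(\omega'_F)^{1/2}\big)Y^\dagger=(\omega'_F)^{1/2}.
\end{align}
As the states have full rank, $\|X\|$ and $\|Y\|$ are bounded independently of $m$. Hence $\|G\|^{2m}\le C\|T_m(W)\|$, where $C$ depends on $\omega,\omega'$ but not on $m$. Taking roots removes $C$ and gives $\|G\|\le\lambda$. This proves the upper bound in \eqref{eq:reflect}, and in particular $\kappa$ is finite.

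Conversely, apply \eqref{eq:crude} to $T_m(W)$ and then use \eqref{eq:factor} repeatedly. All the auxiliary systems that appear consist of copies of $A$, so for $D\ge|A|^{2m}$,
\begin{align}\label{eq:conv}
 \kappa(W)^{2m}\le\|T_m(W)\|\le|B|\,\big(\kappa^{(D)}(W)\,\kappa^{(D)}(W^\sharp)\big)^m .
\end{align}
Bounding $\kappa^{(D)}$ by $\kappa$ and letting $m\to\infty$ gives $\kappa(W)\le\kappa(W^\sharp)$. Equality holds because $W^{\sharp\sharp}=W$. The two remaining claims now follow from \eqref{eq:conv}.
\end{proof}

Thus one finite matrix determines $\kappa(W)$ up to a factor $|B|^{1/2m}$. We collect the other properties of $\kappa$ and of its dual norm, $\kappa^*(\sigma)=\sup\{|\Tr W\sigma|:\kappa(W)\le1\}$.

\begin{lemma}\label{lem:props}
The function $\kappa$ is a norm with $\kappa(\id)=1$, and the following hold.
\begin{enumerate}
\item[(a)] $\kappa$ is invariant under the adjoint and both partial transposes, and $\kappa(W)^2\le\|W\|\,\|W^\Gamma\|$.
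\item[(b)] If $W_i$ acts on $AB_i$, then $\kappa_{A:B_1B_2}(W_2W_1)\le\kappa(W_2)\kappa(W_1)$.
\item[(c)] $\kappa_{A:B}=\kappa_{B:A}$, and $d^{-1/2}\|W\|\le\kappa(W)\le d^{1/2}\|W\|$.
\item[(d)] Across the cut $A_1A_2:B_1B_2$, we have $\kappa(W_1\otimes W_2)=\kappa(W_1)\kappa(W_2)$ and $\kappa^*(\sigma_1\otimes\sigma_2)\le\kappa^*(\sigma_1)\kappa^*(\sigma_2)$.
\item[(e)] If $\{\mathcal N_k\}$ is an instrument on $A$ or on $B$, then $\kappa\big(\sum_k\mathcal N_k^\dagger(W_k)\big)\le\max_k\kappa(W_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A supremum of seminorms is a seminorm. By \eqref{eq:crude} and \eqref{eq:reflect}, $\kappa$ is a norm and $\kappa(\id)=1$.

(a) Exchanging $\omega$ and $\omega'$ gives invariance under the adjoint, and conjugating them gives invariance under complex conjugation. Together with $\sharp$, these operations generate both partial transposes. The inequality follows from \eqref{eq:reflect} with $m=1$.

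(b) The blocks of $W_1$ and $W_2$ act on different systems, so $(W_2W_1)^\sharp=W_2^\sharp W_1^\sharp$. Operators on $A_jB_1$ and $A_kB_2$ commute when $j\ne k$, and therefore $T_m(W_2W_1)=T_m(W_2)T_m(W_1)$. Now let $m\to\infty$ in \eqref{eq:reflect}.

(c) Applying \eqref{eq:crude}, (b) and (a) with the parties exchanged gives
\begin{align}
 \kappa_{A:B}(W)^{2m}\le\|T_m(W)\|\le|B|\,\kappa_{B:A_1\cdots A_{2m}}(T_m(W))\le|B|\,\kappa_{B:A}(W)^{2m}.
\end{align}
Hence $\kappa_{A:B}\le\kappa_{B:A}$, and the reverse inequality follows in the same way. For the lower bound we may now assume $|A|=d$, and take $E,F$ trivial with $\omega,\omega'$ maximally mixed. The upper bound follows from (a) and the standard estimate $\|W^\Gamma\|\le d\|W\|$.

(d) The first claim holds because $T_m(W_1\otimes W_2)=T_m(W_1)\otimes T_m(W_2)$. By \eqref{eq:kappa} and the bipolar theorem, the unit ball of $\kappa^*$ is the closed convex hull of the operators $\Tr_{EF}\big[\Delta_{A|E}\ketbra{\eta}{\eta'}\Delta_{A|F}^\dagger\big]$, where $\eta,\eta'$ are unit vectors. A tensor product of two such operators has the same form.

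(e) An instrument on $B$ commutes with multiplication by $\Delta_{A|E}$ and $\Delta_{A|F}^\dagger$. The map $\bigoplus_kG_k\mapsto\sum_k\mathcal N_k^\dagger(G_k)$ is unital and completely positive, so it does not increase the operator norm. For an instrument on $A$, use (c).
\end{proof}

We will also need to join a contraction to the identity by a holomorphic function. The following is the usual Cayley transform construction from Nevanlinna--Pick interpolation.

\begin{lemma}\label{lem:mobius}
Let $\rho$ be a state, $0<\epsilon<1$ and $r=1-\sqrt\epsilon$. Suppose that $\|X\|\le1$ and $\re\Tr\rho X\ge1-\epsilon$. Then there is a matrix function $\Theta$, holomorphic near the disc $|w|\le1$, such that on this disc
\begin{align}
 \|\Theta(w)\|\le1,\qquad\|\Theta(w)-rX\|\le2|w|,
\end{align}
and such that $\Theta(1)=\id$, $\Theta'(1)\ge0$ and $\Tr\rho\,\Theta'(1)\le2\sqrt\epsilon$.
\end{lemma}
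\begin{proof}
Write $2(\id-rX)^{-1}-\id=P+iQ$ with $P,Q$ Hermitian. Then
\begin{align}
 P=(\id-rX)^{-1}(\id-r^2XX^\dagger)(\id-rX^\dagger)^{-1}>0.
\end{align}
Define $\Theta(w)=\id-2(1-w)\big[(1+w)P+(1-w)(\id+iQ)\big]^{-1}$. For $w\ne1$ in the disc, this equals $(Z-\id)(Z+\id)^{-1}$ with $Z=\frac{1+w}{1-w}P+iQ$. It is a contraction because $Z+Z^\dagger\ge0$. Since $\Theta(0)=rX$, the second bound follows from the Schwarz lemma. Finally, $\Theta$ is holomorphic at $w=1$ with $\Theta(1)=\id$ and $\Theta'(1)=P^{-1}$, and
\begin{align}
 \Tr\rho P^{-1}\le\frac{\Tr\rho\,(\id-rX)^\dagger(\id-rX)}{1-r^2}\le\frac{(1-r)^2+2r\epsilon}{1-r^2}\le2\sqrt\epsilon .
\end{align}
This completes the proof.
\end{proof}

\section{Main result}
We obtain an entanglement measure by interpolating between the operator norm and $\kappa$. Call a function $z\mapsto W(z)$, with values in the operators on $AB$, \textit{admissible} if it is bounded and continuous on the strip $0\le\re z\le1$, holomorphic in the interior, and satisfies
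\begin{align}
 \|W(iy)\|\le1,\qquad\kappa(W(1+iy))\le1\qquad\text{for all real }y.
\end{align}
For $0\le t\le1$ define
\begin{align}\label{eq:def}
 N_t(\rho)=\sup_{W\text{ admissible}}|\Tr\rho\,W(t)|,\qquad
 \Eb(\rho)=2\,\frac{d}{dt}\Big|_{t=0^+}N_t(\rho).
\end{align}
No regularization is involved.

To see that the derivative exists, put $g(t)=\log N_t(\rho)$. Admissibility is preserved by vertical translations, so $g$ is convex by the three lines theorem. The same theorem and Lemma~\ref{lem:props}(c) give
\begin{align}\label{eq:growth}
 \|W(z)\|\le d^{\re z/2}
\end{align}
for admissible $W$. Since the constant $\id$ is admissible, $0\le g(t)\le\frac t2\log d$. Therefore
\begin{align}\label{eq:inf}
 \Eb(\rho)=2\lim_{t\to0^+}\frac{g(t)}t=2\inf_{0<t\le1}\frac{g(t)}t\in[0,\log d].
\end{align}

Below, $\Ed$ denotes the entanglement distillable by PPT operations~\cite{Rains}. It is at least the entanglement distillable by local operations and classical communication (LOCC).

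\begin{theorem}\label{thm:main}
On finite dimensional systems, $\Eb$ is symmetric in the two parties and has the following properties.
\begin{enumerate}
\item[(i)] It is convex and does not increase on average under LOCC.
\item[(ii)] It is additive: $\Eb(\rho\otimes\rho')=\Eb(\rho)+\Eb(\rho')$.
\item[(iii)] It is faithful: $\Eb(\rho)=0$ if and only if $\rho$ is separable.
\item[(iv)] It is monogamous: $\Eb(\rho_{A:BC})\ge\Eb(\rho_{AB})+\Eb(\rho_{AC})$.
\item[(v)] It satisfies $\Ed\le\Eb\le\Esq$, and so equals $S(A)$ on pure states.
\item[(vi)] It is asymptotically continuous: if $\frac12\|\rho-\rho'\|_1\le\epsilon$ with $0<\epsilon<1$, then
\[|\Eb(\rho)-\Eb(\rho')|\le10\sqrt\epsilon\,\log(4d/\epsilon).\]
\item[(vii)] It is computable: there is an algorithm which, given a state $\rho$ with entries in $\mathbb Q+i\mathbb Q$ and a rational $\delta>0$, returns a rational number within $\delta$ of $\Eb(\rho)$.
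\end{enumerate}
\end{theorem}

\begin{proof}
Symmetry follows from Lemma~\ref{lem:props}(c). We will use two consequences of the definition repeatedly. First, if an admissible $W$ has the expansion $W(t)=\id+tL+o(t)$, then
\begin{align}\label{eq:lower}
 \Eb(\rho)\ge2\re\Tr\rho L.
\end{align}
Second, for each small $t>0$ we can choose an admissible $W_t$ for which $\Tr\rho\,W_t(t)$ is real and at least $N_t(\rho)-t^2$. We call these functions \textit{nearly optimal} for $\rho$. By \eqref{eq:growth}, they satisfy
\begin{align}\label{eq:near}
 \big\|(W_t(t)-\id)\sqrt\rho\,\big\|_2^2\le d^{\,t}-2(1-t^2)+1\longrightarrow0\qquad(t\to0),
\end{align}
and the same holds with $W_t(t)^\dagger$ in place of $W_t(t)$.

\step{Step 1 (monotonicity and additivity):}
We have $N_t(\rho)=1+\frac t2\Eb(\rho)+o(t)$ and $N_t$ is convex, so $\Eb$ is convex. Suppose that a local instrument $\{\mathcal N_k\}$ produces $\rho_k$ with probability $p_k$. If the $W_k$ are admissible, then so is $\sum_k\mathcal N_k^\dagger(W_k(z))$, by Lemma~\ref{lem:props}(e). Hence $\sum_kp_kN_t(\rho_k)\le N_t(\rho)$, which gives $\sum_kp_k\Eb(\rho_k)\le\Eb(\rho)$. This proves (i).

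By Lemma~\ref{lem:props}(d), a tensor product of admissible functions is admissible, so $N_t(\rho\otimes\rho')\ge N_t(\rho)N_t(\rho')$. For the converse we use Calder\'on's duality theorem~\cite{Calderon,BL}: in finite dimensions, the dual of a complex interpolation norm equals the interpolation norm of the duals. For $0<t<1$ it reads
\begin{align}
 N_t(\rho)=\inf_{\sigma}\ \max\Big\{\sup_y\|\sigma(iy)\|_1,\ \sup_y\kappa^*(\sigma(1+iy))\Big\},
\end{align}
where $\sigma$ ranges over bounded continuous functions on the strip, holomorphic in the interior, with $\sigma(t)=\rho$. Taking tensor products of such functions and using Lemma~\ref{lem:props}(d) again, we obtain
\begin{align}\label{eq:mult}
 N_t(\rho\otimes\rho')=N_t(\rho)N_t(\rho').
\end{align}
This proves (ii).

\step{Step 2 (comparison with squashed entanglement):}
Let $\psi_{ABEF}$ purify $\rho$, let $\omega_{AE},\omega'_{AF}$ have full rank, and let $W_t$ be nearly optimal for $\rho$. Consider
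\begin{align}
 f(z)=\bra\psi(\omega'_{AF})^{z/4}(\omega'_F)^{-z/4}\,W_t(z)\,\omega_E^{-z/4}\omega_{AE}^{z/4}\ket\psi .
\end{align}
On the imaginary axis all the powers are unitary, so $|f|\le1$ there. At $z=1+iy$, the unitary $\omega_E^{-iy/4}$ commutes with $W_t(z)$ and $\Delta_{A|F}^\dagger$, and the unitary $(\omega'_F)^{-iy/4}$ commutes with $W_t(z)$ and $\Delta_{A|E}$. Moving them outwards gives $|f|\le\kappa(W_t(z))\le1$. It follows that $|f(t)|\le1$.

Put $H=\log\omega_{AE}-\log\omega_E+\log\omega'_{AF}-\log\omega'_F$. Expanding the powers and using \eqref{eq:near}, we find
\begin{align}
 f(t)=N_t(\rho)+\frac t4\bra\psi H\ket\psi+o(t).
\end{align}
Therefore $\Eb(\rho)\le-\frac12\bra\psi H\ket\psi$. Now take $\omega$ and $\omega'$ to be $\psi_{AE}$ and $\psi_{AF}$ mixed with a vanishing amount of the maximally mixed state. The right hand side tends to $\frac12[S(A|E)+S(A|F)]$, and so $\Eb\le\Esq$.

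\step{Step 3 (faithfulness):}
By Step 2, $\Eb$ vanishes on separable states. If $\rho$ is entangled, choose a Hermitian $L$ with $\Tr L\rho>0$ and $\Tr L\sigma<0$ for every separable state $\sigma$. The latter condition also holds for $L^\sharp=L^\Gamma$. The compact sets of states that are $m$-extendible on $A$ decrease to the separable set~\cite{DPS}. Hence we can fix $m$ so large that
\begin{align}\label{eq:ext}
 \sum_{j=1}^mL_{A_jB}\le0,\qquad\sum_{j=1}^mL^\sharp_{A_jB}\le0 .
\end{align}
Uniformly over complex $u$ with $|u|\le1$ and $\re u\ge0$, we have for small $\eta>0$
\begin{align}
 T_m(e^{\eta uL})=\id+\eta\Big(u\sum_{j\text{ odd}}L_{A_jB}+\bar u\sum_{j\text{ even}}L^\sharp_{A_jB}\Big)+O(\eta^2).
\end{align}
By \eqref{eq:ext}, the Hermitian part of the first order term is negative semidefinite. The norm is therefore at most $1+O(\eta^2)$, and Lemma~\ref{lem:reflect} gives $\kappa(e^{\eta uL})\le e^{C\eta^2}$ for some constant $C$.

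The function $u(z)=\tan(\pi z/4)$ maps the strip into this half disc, and it is imaginary on the imaginary axis. Thus $W(z)=e^{-C\eta^2z}e^{\eta u(z)L}$ is admissible. By \eqref{eq:lower},
\begin{align}
 \Eb(\rho)\ge\frac\pi2\,\eta\Tr L\rho-2C\eta^2,
\end{align}
which is positive for small $\eta$. This proves (iii).

\step{Step 4 (a hypothesis testing formula):}
For $0<p<1$ define
\begin{align}\label{eq:beta}
 \beta_p(\rho)=\min\{\kappa(X):\|X\|\le1,\ \re\Tr\rho X\ge p\}.
\end{align}
The test $X$ need not be positive, or even Hermitian. We claim that for every such $p$,
\begin{align}\label{eq:stein}
 \Eb(\rho)=\lim_{n\to\infty}-\frac2n\log\beta_p(\rho^{\otimes n}).
\end{align}

For any nonzero contraction $X$, the function $\kappa(X)^{-z}X$ is admissible. Together with \eqref{eq:mult}, this gives $p\le N_t(\rho)^n\beta_p(\rho^{\otimes n})^t$. By \eqref{eq:inf}, the upper limit in \eqref{eq:stein} is at most $\Eb(\rho)$.

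For the other direction, put $R=\Eb(\rho)/2$ and let $W_t$ be nearly optimal for $\rho$. On the strip $0\le\re\zeta\le n$ define
\begin{align}
 U_n(\zeta)=e^{-R\zeta}\,W_{1/n}(\zeta/n)^{\otimes n},\qquad f_n(\zeta)=\Tr\rho^{\otimes n}U_n(\zeta).
\end{align}
Then $\|U_n(iy)\|\le1$ and $\kappa(U_n(n+iy))\le e^{-nR}$. Furthermore $|f_n(x+iy)|\le e^{ng(x/n)-Rx}$, and this bound tends to $1$ uniformly for bounded $x$. Near optimality gives $f_n(1)\to1$. By Montel's theorem and the maximum principle, $f_n\to1$ throughout the half plane $\re\zeta>0$.

We average $U_n$ against the Fej\'er kernel. Fix $\eta>0$ and put
\begin{align}
 k(\zeta)=\frac{\sinh^2(\eta\zeta)}{\pi\eta\,\zeta^2},\qquad
 X_n=\int_{-\infty}^{\infty}U_n(x+iy)\,k(x+iy)\,dy .
\end{align}
The function $k$ is entire, it decays as $y^{-2}$ on vertical strips, and $k(iy)$ is a probability density. By Cauchy's theorem, $X_n$ does not depend on $x\in[0,n]$. The choices $x=0$, $x=n$ and $x=1$ give, respectively,
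\begin{align}
 \|X_n\|\le1,\qquad
 \kappa(X_n)\le\frac{e^{-n(R-2\eta)}}{\eta n},\qquad
 \Tr\rho^{\otimes n}X_n\to\int_{-\infty}^\infty k(1+iy)\,dy=1,
\end{align}
where the last statement uses dominated convergence. As $\eta$ is arbitrary, \eqref{eq:stein} follows.

\step{Step 5 (monogamy and distillation):}
Let $X$ on $A^nB^n$ and $X'$ on $A^nC^n$ attain $\beta_{7/8}(\rho_{AB}^{\otimes n})$ and $\beta_{7/8}(\rho_{AC}^{\otimes n})$. If $\phi$ purifies $\rho_{ABC}^{\otimes n}$, then the vectors $(X^\dagger-\id)\phi$ and $(X'-\id)\phi$ have norm at most $1/2$. Writing $XX'=X+X'-\id+(X-\id)(X'-\id)$, we get $\re\bra\phi XX'\ket\phi\ge1/2$. By Lemma~\ref{lem:props}(b),
\begin{align}
 \beta_{1/2}(\rho_{A:BC}^{\otimes n})\le\beta_{7/8}(\rho_{AB}^{\otimes n})\,\beta_{7/8}(\rho_{AC}^{\otimes n}),
\end{align}
and \eqref{eq:stein} gives (iv).

Rains~\cite{Rains} showed that if the rate $R$ is achievable by PPT distillation, then there are operators $0\le X_n\le\id$ with $\Tr\rho^{\otimes n}X_n\to1$ and $\|X_n^\Gamma\|\le e^{-nR+o(n)}$. Lemma~\ref{lem:props}(a) and \eqref{eq:stein} then give $\Eb(\rho)\ge R$. With Step 2, this proves (v).

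\step{Step 6 (continuity):}
We first reduce to unitarily related states, using a contraction due to Datta and Renner~\cite{DR}. Let $\tau=\rho'+(\rho-\rho')_+$ and $K=\sqrt{\rho'}\,\tau^{-1/2}$, with the inverse taken on the support. Since $\tau\ge\rho,\rho'$, we have $\|K\|\le1$ and $K\rho K^\dagger\le\rho'$. Also,
\begin{align}
 1-\re\Tr K\rho\le\re\Tr(\id-K)\tau=\Tr\tau-\Tr\sqrt{\rho'}\sqrt\tau\le\epsilon .
\end{align}
Complete the Kraus operator $K$ to a channel whose other branch prepares a state proportional to $\rho'-K\rho K^\dagger$ (any state, if this operator is zero). The channel maps $\rho$ to $\rho'$. Dilate it to a unitary $U$ with $\bra0U\ket0=K$, and give the ancilla to the party of larger dimension, so that $d$ is unchanged. By (i), it suffices to bound $\Eb(\rho')-\Eb(\rho)$ from above when
\begin{align}
 \rho'=U\rho U^\dagger,\qquad\re\Tr\rho U\ge1-\epsilon .
\end{align}

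Apply Lemma~\ref{lem:mobius} with $X=U^\dagger$, and put $\Lambda=4d/\epsilon$ and $V(z)=U\Theta(\Lambda^{-z})$. Let $W_t$ be nearly optimal for $\rho'$, and define
\begin{align}
 \widetilde W_t(z)=e^{-\epsilon z}\,V(\bar z)^\dagger\,W_t(z)\,V(z).
\end{align}
This is a contraction on the imaginary axis. When $\re z=1$ we have $\|V(z)-r\id\|\le2/\Lambda$, so Lemma~\ref{lem:props}(c) gives
\begin{align}
 \kappa\big(V(\bar z)^\dagger W_t(z)V(z)\big)\le r^2+\sqrt d\cdot\frac4\Lambda\cdot\sqrt d\le e^\epsilon .
\end{align}
Hence $\widetilde W_t$ is admissible. Since $V(t)=U\big(\id-t\log\Lambda\;\Theta'(1)\big)+O(t^2)$, applying \eqref{eq:near} to $\rho'$ yields
\begin{align}
 \Tr\rho\,\widetilde W_t(t)=N_t(\rho')-t\big(\epsilon+2\log\Lambda\,\Tr\rho\,\Theta'(1)\big)+o(t).
\end{align}
Therefore $\Eb(\rho')-\Eb(\rho)\le2\epsilon+8\sqrt\epsilon\log\Lambda\le10\sqrt\epsilon\log\Lambda$. Exchanging the two original states proves (vi).

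\step{Step 7 (computability):}
The limit \eqref{eq:stein} does not by itself give an algorithm. We need bounds that hold at finite $n$, in the way that regularized relative entropies are bracketed in~\cite{FFF}. We claim that for every state and every $0<\epsilon\le1/2$,
\begin{align}\label{eq:oneshot}
 -2\log\big(2\beta_{1-\epsilon}(\rho)\big)-4\sqrt\epsilon\log(4d)\ \le\ \Eb(\rho)\ \le\ -2\log\beta_\epsilon(\rho)+4\epsilon\log(4d).
\end{align}
Throughout this step we write $w=(4d)^{-z}$.

For the lower bound, let $X$ attain $\beta=\beta_{1-\epsilon}(\rho)$ and take $\Theta$ from Lemma~\ref{lem:mobius}. As $\|X\|\ge1/2$, we have $\beta\ge1/(2\sqrt d)$. Thus $\kappa(\Theta(w))\le\beta+2\sqrt d/(4d)\le2\beta$ when $\re z=1$. The function $(2\beta)^{-z}\Theta(w)$ is therefore admissible, and \eqref{eq:lower} gives the bound.

For the upper bound, let $\beta=\beta_\epsilon(\rho)\le1$. Every $X$ with $\max\{\|X\|,\kappa(X)/\beta\}\le1$ has $\re\Tr\rho X\le\epsilon$, since otherwise a smaller multiple of $X$ would contradict the minimality of $\beta$. The dual of a maximum of two norms is the infimal convolution of their duals. Hence we can write
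\begin{align}
 \rho=\sigma_0+\sigma_1,\qquad\|\sigma_0\|_1+\beta\,\kappa^*(\sigma_1)\le\epsilon .
\end{align}
Consider the function
\begin{align}
 \sigma(z)=e^{-2\epsilon(1-w)}\big(\rho-(1-w)^2\sigma_0\big)=e^{-2\epsilon(1-w)}\big(\sigma_1+(2w-w^2)\sigma_0\big).
\end{align}
On the imaginary axis $|1-w|^2=2\re(1-w)$, so the first expression gives $\|\sigma(z)\|_1\le1$. When $\re z=1$, the second gives
\begin{align}
 \kappa^*(\sigma(z))\le\kappa^*(\sigma_1)+\frac{3\sqrt d}{4d}\|\sigma_0\|_1\le\frac1\beta .
\end{align}
By the three lines theorem, $|\Tr\sigma(t)W(t)|\le\beta^{-t}$ for all admissible $W$. Since $\sigma(t)=(1-2\epsilon t\log(4d))\rho+O(t^2)$, the bound \eqref{eq:growth} gives
\begin{align}
 \big(1-2\epsilon t\log(4d)\big)N_t(\rho)\le\beta^{-t}+O(t^2).
\end{align}
Comparing the first order terms completes the proof of \eqref{eq:oneshot}.

Now apply \eqref{eq:oneshot} to $\rho^{\otimes n}$ and use additivity. For every $n$, the number $\Eb(\rho)$ lies between
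\begin{align}\label{eq:bracket}
 -\frac2n\log\big(2\beta_{1-\epsilon}(\rho^{\otimes n})\big)-4\sqrt\epsilon\log(4d)
 \quad\text{and}\quad
 -\frac2n\log\beta_\epsilon(\rho^{\otimes n})+4\epsilon\log(4d).
\end{align}
For rational $\epsilon$, both endpoints can be computed to any accuracy. Indeed, $\kappa$ can be computed by Lemma~\ref{lem:reflect} and has a known Lipschitz constant. The feasible set in \eqref{eq:beta} is compact and convex, and it contains the ball of radius $\frac{1-p}2$ about $\frac{1+p}2\id$. A search over a fine rational grid therefore approximates the minimum, which is at least $p\,d^{-n/2}$.

By \eqref{eq:stein}, the distance between the endpoints tends to $4(\sqrt\epsilon+\epsilon)\log(4d)$ as $n\to\infty$. The algorithm chooses $\epsilon$ to make this smaller than $\delta/4$. It then computes the endpoints to within $\delta/8$ for $n=1,2,\dots$, stops when the computed values are less than $\delta$ apart, and returns their average. This proves (vii).
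\end{proof}

We finish with three examples. The first returns to the dephased Bell pair of~\cite{AS}, and shows that computability does not come from a hidden cardinality bound. The other two show that both inequalities in (v) can be strict.

\begin{proposition}\label{prop:examples}
The following hold.
\begin{enumerate}
\item[(a)] Let $\rho_c=\frac12(\ketbra{00}{00}+c\ketbra{00}{11}+c\ketbra{11}{00}+\ketbra{11}{11})$. For all but countably many $c\in(0,1)$, we have $\kappa^{(D)}(\rho_c)<\kappa(\rho_c)$ for every $D$.
\item[(b)] Let $\omega_3$ be the uniform mixture of the three two-qutrit states $(\ket{ii}-\ket{jj})/\sqrt2$ with $i<j$. Then $\Eb(\omega_3)=\Esq(\omega_3)=\log2$, whereas $\Ed(\omega_3)=\log\frac32$.
\item[(c)] There are states $\gamma_k$ with $\Esq(\gamma_k)\ge\log2$ and $\Eb(\gamma_k)\le2\log(1+k^{-1/2})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The blocks of $W=2\rho_c$ are $W_{a'a}=c^{|a-a'|}\ketbra{a'}{a}$. The nonzero entries of $T_m(W)$ are therefore indexed by input bits $s_0,\dots,s_m$ and output bits $s_1',\dots,s_m',s_m$, and they equal $\prod_jc^{|s_{j-1}-s_j'|+|s_j'-s_j|}$. This is the diagonal transfer matrix of the square lattice Ising model, with $2m$ bonds and one boundary spin held fixed. By Lemma~\ref{lem:reflect} and Onsager's solution~\cite{Onsager},
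\begin{align}
 \log\kappa(2\rho_c)=\frac1{16\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[(1+c^2)^2-2c(1-c^2)(\cos\theta+\cos\varphi)\big]\,d\theta\,d\varphi .
\end{align}
This function is real analytic on either side of $c_*=\sqrt2-1$, and its second derivative diverges logarithmically at $c_*$.

For fixed $D$, the function $c\mapsto\kappa^{(D)}(\rho_c)$ is semialgebraic, by the Tarski--Seidenberg theorem. Suppose that it agreed with $\kappa(\rho_c)$ at uncountably many points. Then $\kappa(\rho_c)$ would be an algebraic function on one side of $c_*$, and its Puiseux expansion at $c_*$ would rule out a logarithmic divergence. Taking the union over $D$ proves (a).

(b) The operator $X=\sum_{i,j}(\delta_{ij}-\frac12)\ketbra{ii}{jj}$, taken from~\cite{LR}, has $\|X\|=\Tr\omega_3X=1$ and $\|X^\Gamma\|=\frac12$. By Lemma~\ref{lem:props}(a), $2^{z/2}X$ is admissible, so $\Eb(\omega_3)\ge\log2$. Convexity gives $\Esq(\omega_3)\le\log2$. For maximally correlated states, $\Ed=S(A)-S(AB)$~\cite{Rains}.

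(c) Let $\mathbb F$ be the swap on $\mathbb C^k\otimes\mathbb C^k$, and take the private bit~\cite{HHHO}
\begin{align}
 \gamma_k=\tfrac12(\ketbra{00}{00}+\ketbra{11}{11})\otimes\frac{\id}{k^2}+\tfrac12(\ketbra{00}{11}+\ketbra{11}{00})\otimes\frac{\mathbb F}{k^2}.
\end{align}
Squashed entanglement bounds the distillable key~\cite{CEHHOR}, so $\Esq(\gamma_k)\ge\log2$. On the other hand, Lemma~\ref{lem:props} gives $\kappa^*(\mathbb F)=\kappa^*(\mathbb F^\Gamma)\le\sqrt k\,\|\mathbb F^\Gamma\|_1=k^{3/2}$. Matrix units in a product basis have $\kappa^*\le1$. Hence $N_1(\gamma_k)\le\kappa^*(\gamma_k)\le1+k^{-1/2}$, and \eqref{eq:inf} gives the claim.
\end{proof}

\section{Conclusion}
An entanglement measure on finite dimensional states can be additive, faithful, monogamous and asymptotically continuous, and still be computable. The auxiliary systems in its definition obey no cardinality bound. What takes the place of such a bound is Lemma~\ref{lem:reflect}: reflecting an arbitrary choice of auxiliary systems many times leaves an operator on copies of $A$ and $B$ alone.

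Theorem~\ref{thm:main} also gives a computable, additive lower bound on squashed entanglement that is positive on every entangled state. In particular it recovers two known results. One is the faithfulness of $\Esq$~\cite{BCY}, whose earlier proofs also go through extendibility~\cite{BCY,LW}. The other is Lami's inequality $\Ed\le\Esq$~\cite{Lami}. The closest relative of $\Eb$ that we know is the tempered negativity of Lami and Regula~\cite{LR}, which also constrains a test in two norms at once. Their second norm is $\|W^\Gamma\|$, which cannot detect PPT entanglement.

By Proposition~\ref{prop:examples}(c), $\Eb$ can be much smaller than $\Esq$. It is then the better bound on distillable entanglement, but it is not a bound on distillable key. We have not decided whether $\Esq$ itself is computable. Lemma~\ref{lem:chain} holds for every exponent $s$, and \eqref{eq:cmi} suggests letting $s\to0$. However, the identities \eqref{eq:fixed} then involve the two powers $1-2s$ and $2s$, and these agree only at $s=1/4$.

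\section{Acknowledgements}
This work was prompted by the paper of Ahmed and Smith~\cite{AS}. Their symmetrization of the two purifying systems of a dephased Bell pair suggested looking for a reflection. The results and the text were produced by a language model.

\end{document}
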